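\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\toto}{\rightrightarrows}

\begin{document}

\title{Short Existence Proofs for Generalized Vector Quasi-Equilibrium
Problems with Relaxed Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small We simplify the proof of Patriche's
existence theorem for vector quasi-equilibrium problems with almost lower
semicontinuous correspondences. First, we prove the theorem exactly as stated,
in a few lines and without fixed-point theory: its assumptions force the
domain to be a single point. Second, we remove the assumptions responsible for
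this and obtain the conclusion on arbitrary compact convex sets, under the
convexity condition on which the original argument relies. This takes one
partition of unity and the Kakutani--Ky Fan theorem. We also treat the
companion theorem for lower semicontinuous correspondences.}

\section{Introduction}

Quasi-equilibrium problems extend the equilibrium model of \cite{bo} by letting
the constraint set depend on the unknown. They include quasi-variational
inequalities and generalized games. Existence results which ask little
continuity of the constraints can be found in \cite{cg}, \cite{chs},
\cite{cub}, \cite{pat} and \cite{ty}.

Our subject is the main result of Patriche \cite[Theorem 1]{pat}, which concerns
almost lower semicontinuous correspondences in Banach spaces. Its proof, the
only one we know of, distinguishes two cases, glues two correspondences along
the frontier of an open set, and uses the Deutsch--Kenderov selection theorem,
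two fixed-point theorems and two separation arguments. We show that the
statement follows directly from the connectedness of a normed space (Theorem 1).
The reason is a degeneracy in its assumptions, so we also prove the
nondegenerate result at which the original argument aims (Theorem 2 and
Corollary 1). That proof needs no division into cases, no glued correspondence
and no frontier condition.

The tools for Theorem 2 are classical. Averaging local choices by a partition of
unity is the method of Michael \cite{mic}, Browder \cite{bro}, and Deutsch and
Kenderov \cite{dk}. Choosing an improving point where there is one, and a
feasible point elsewhere, is standard for abstract economies; see \cite{bk} and,
in combination with approximation, \cite{ty}. A closely related construction for
lower semicontinuous constraints is due to Castellani and Giuli
\cite[Theorem 2.3]{cg}. The product correspondence whose fixed points we use is
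taken from \cite{pat}. The simplification comes from making the local choices on
neighborhoods which shrink with the error, so that the frontier never has to be
examined.

Section 2 fixes the notation and Section 3 contains the theorems and their
proofs. Section 4 tests the assumptions on examples, and Section 5 concludes.

\section{Preliminaries and notation}

Let $S:D\toto W$ be a correspondence between topological spaces, with graph
$\Gr(S)$. Its \emph{lower sections} are the sets $\{p\in D:w\in S(p)\}$,
$w\in W$. We write $\overline S$ for the correspondence whose graph is the
closure of $\Gr(S)$. The correspondences $\cl S$ and $\co S$ are obtained by
taking the closure and the convex hull of each value. Thus
$\cl S(p)\subset\overline S(p)$. We call $S$ \emph{upper} (respectively
\emph{lower}) \emph{semicontinuous} if $\{p:S(p)\subset V\}$ (respectively
$\{p:S(p)\cap V\neq\emptyset\}$) is open for every open $V\subset W$.

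For a subset $M$ of a normed space $E$, put
$B(M;\varepsilon)=\{v\in E:d(v,M)<\varepsilon\}$. This set is open, and it is
convex when $M$ is. If $W\subset E$, then $S$ is \emph{almost lower
semicontinuous} (a.l.s.c.) \cite{dk} when, for all $p\in D$ and
$\varepsilon>0$, there are an open neighborhood $U$ of $p$ and a point $u\in E$
such that
\[
u\in B(S(q);\varepsilon)\quad\text{for all }q\in U.
\]
One can always take $u\in W$: use the definition with $\varepsilon/2$, and
replace the resulting point by a point of $S(p)$ at distance less than
$\varepsilon/2$ from it.

Let $C$ be a convex cone. In \cite{pat}, a correspondence $S$ on a convex set is
called (properly) \emph{$C$-quasi-convex} if, whenever $u$ lies on the segment
$[u_1,u_2]$, we have $S(u_i)\subset S(u)+C$ for at least one $i\in\{1,2\}$.

We use the following form of the \textbf{Kakutani--Ky Fan theorem}
\cite{fan,gli}: \emph{a correspondence from a nonempty compact convex subset of
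a normed space to itself has a fixed point if its graph is closed and its values
are nonempty and convex.} Two elementary facts are recalled with their proofs.

\begin{lemma}
Let $D$ be a compact Hausdorff space and $X$ a convex subset of a topological
vector space. For each $p\in D$, let an open neighborhood $U_p$ of $p$ and a
point $u_p\in X$ be given. Then there is a continuous $h:D\to X$ such that
$h(q)\in\co\{u_p:q\in U_p\}$ for all $q\in D$.
\end{lemma}

\begin{proof}
Take a partition of unity $(\varphi_i)$ subordinate to a finite subcover
$(U_{p_i})$ and put $h=\sum_i\varphi_iu_{p_i}$.
\end{proof}

\begin{lemma}
If $T$ is upper semicontinuous with nonempty values in a normed space, then
$\cl T$ has a closed graph.
\end{lemma}

\begin{proof}
Let $2\delta=d(y,T(x))>0$. For $x'$ near $x$ we have
$T(x')\subset B(T(x);\delta)$, so the open ball of radius $\delta$ about $y$
misses $\cl T(x')$.
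\end{proof}

\section{Main results}

The data of the problem are as follows. The sets $X$ and $Y$ are nonempty,
compact and convex in topological vector spaces $E$ and $F$, and $Z$ is a
topological vector space. The correspondences $K:X\toto X$, $T:X\toto Y$ and
$f:X\times Y\times X\toto Z$ have nonempty values. Each value of $C:X\toto Z$ is
a pointed closed convex cone with nonempty interior.

\medskip
\noindent(GVQEP) A \emph{solution} is a pair $(x^*,y^*)\in X\times Y$ with
\[
x^*\in\overline K(x^*),\quad y^*\in\overline T(x^*),\quad
f(x^*,y^*,u)\nsubseteq-\inte C(x^*)\ \text{ for all }u\in K(x^*).
\]

For $(x,y)\in X\times Y$, put
\begin{align*}
P(x,y)&=\{u\in X:f(x,y,u)\subset-C(x)\},\\
G(x,y)&=K(x)\cap P(x,y),\\
G_0(x,y)&=\{u\in K(x):f(x,y,u)\subset-\inte C(x)\}.
\end{align*}
Let $A$ and $A_0$ be the subsets of $X\times Y$ on which $G$ and $G_0$,
respectively, have nonempty values. We have $G_0\subset G$, and the last
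requirement in (GVQEP) says that $G_0(x^*,y^*)=\emptyset$.

Here is Patriche's theorem, with all its assumptions and their original labels.

\begin{theorem}[{\cite[Theorem 1]{pat}}]
Let $E$, $F$ and $Z$ be Banach spaces. Suppose that:
\begin{itemize}
\item[i)] $K$ is a.l.s.c.\ and convex valued, the lower sections of
$\overline K$ are nonempty, and $B(K(X);1/n_0)\subset X$ for some integer
$n_0\geq1$;
\item[ii)] $T$ is upper semicontinuous and convex valued;
\item[iii)] $C$ is as above;
\item[iv)]
\begin{itemize}
\item[a)] $x\notin\overline P(x,y)$ for all $(x,y)\in X\times Y$;
\item[b)] every $f(x,y,\cdot)$ is $(-C(x))$-quasi-convex;
\item[c)] $A$ is open, possibly empty;
\item[d)] $G$ is a.l.s.c.\ on $A$;
\item[e)] every frontier point of $A$ has an open neighborhood $U$ with
$\bigcap_{(x,y)\in U\cap A}G(x,y)\subset\bigcap_{(x,y)\in U}K(x)$;
\item[f)] the lower sections of $\overline{G_0}$ are nonempty.
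\end{itemize}
\end{itemize}
Then (GVQEP) has a solution.
\end{theorem}

\begin{proof}
By i), for each $z\in X$ there is $x\in X$ with $(x,z)\in\cl\Gr(K)$, and hence
$z\in\cl(K(X))$. Therefore
\[
X\subset\cl(K(X))\subset B(K(X);1/n_0)\subset X,
\]
so $X$ is open in $E$. It is also nonempty and closed, so $X=E$ by
connectedness. The only compact normed space is $\{0\}$. Thus $X=K(0)=\{0\}$.
Choose $y^*\in T(0)$. By iv\,a), $f(0,y^*,0)\nsubseteq-C(0)$, so $(0,y^*)$ is a
solution.
\end{proof}

\begin{remark}
Since $X=\{0\}$, condition iv\,a) makes all values of $P$, and hence of $G_0$,
empty. This is incompatible with iv\,f), which the proof did not use. So the
full list of assumptions is never satisfied. Reading the ball in i) as a ball
relative to $X$ does not help, because the statement then becomes false
(Example 1).
\end{remark}

The next theorem is free of this degeneracy, and its proof is independent of the
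preceding one.

\begin{theorem}
Let $E$ and $F$ be normed spaces. Suppose that:
\begin{itemize}
\item[i)] $K$ is a.l.s.c.\ and convex valued;
\item[ii)] $T$ is upper semicontinuous and convex valued;
\item[iii)] $A$ is open in $X\times Y$, possibly empty, and $G$ is a.l.s.c.\ on
$A$;
\item[iv)] $x\notin\overline{\co G}(x,y)$ for all $(x,y)\in A$.
\end{itemize}
Then there is $(x^*,y^*)\in X\times Y$ with $x^*\in\overline K(x^*)$,
$y^*\in\cl T(x^*)$ and $G(x^*,y^*)=\emptyset$. In particular, (GVQEP) has a
solution.
\end{theorem}

\begin{proof}
Give $D=X\times Y$ the maximum metric, and fix $n\geq1$. For each $p\in D$,
choose $u_p\in X$ and an open neighborhood $U_p\subset D$ of $p$, of diameter
less than $1/n$, such that for all $(x,y)\in U_p$
\begin{equation}\label{local}
u_p\in B(K(x);1/n),\qquad\text{and}\qquad
u_p\in B(G(x,y);1/n)\ \text{ if }p\in A.
\end{equation}
For $p\notin A$ this is possible by i). For $p\in A$ it is possible by iii),
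since $G(x,y)\subset K(x)$.

Let $h:D\to X$ be given by Lemma 1. The correspondence
$(x,y)\mapsto\{h(x,y)\}\times\cl T(x)$ from $D$ to itself has nonempty convex
values and, by Lemma 2, a closed graph. By the Kakutani--Ky Fan theorem it has a
fixed point $q_n=(x_n,y_n)$. Thus $y_n\in\cl T(x_n)$ and
$x_n\in\co\{u_p:q_n\in U_p\}$. Every $p$ occurring here is within $1/n$ of
$q_n$. Taking convex combinations in \eqref{local}, we obtain
\begin{align}
x_n&\in B(K(x_n);1/n),\label{feas}\\
x_n&\in B(\co G(q_n);1/n)\quad
\text{if }\{p\in D:d(p,q_n)<1/n\}\subset A.\label{impr}
\end{align}

Along a subsequence, $q_n$ converges to some $q^*=(x^*,y^*)\in D$. Then
$x^*\in\overline K(x^*)$ by \eqref{feas}, and $y^*\in\cl T(x^*)$ by Lemma 2. If
$q^*$ belonged to the open set $A$, then \eqref{impr} would apply for all large
$n$ in the subsequence. This would give $x^*\in\overline{\co G}(q^*)$, contrary
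to iv). Hence $G(q^*)=\emptyset$.
\end{proof}

In \cite{pat}, condition iv\,b) is used only to infer that $P$ has convex values.
If this convexity is assumed directly, four of the other assumptions can be
deleted.

\begin{corollary}
In Theorem 1, replace iv\,b) by the convexity of the values of $P$, or only of
those of $G$. Then the conclusion holds without iv\,e), without iv\,f), and
without the conditions in i) on lower sections and on $B(K(X);1/n_0)$.
\end{corollary}

\begin{proof}
We have $\co G=G\subset P$, so iv\,a) implies condition iv) of Theorem 2.
\end{proof}

\begin{remark}
Condition iv\,b) as printed does not imply that $P$ has convex values. For
real-valued $f$ and $C(x)=[0,\infty)$ it means quasi-\emph{concavity}. A
condition which does imply it is the following: for $u\in[u_1,u_2]$,
\[
f(x,y,u)\subset f(x,y,u_i)-C(x)\quad\text{for at least one }i\in\{1,2\}.
\]
Indeed, if $u_1,u_2\in P(x,y)$, the right-hand side lies in
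$-C(x)-C(x)=-C(x)$.
\end{remark}

Lemma 1 also gives a short treatment of the companion result
\cite[Theorem 3]{pat}. That result assumes that $K$ has open values, without
saying in which space. For values open in $X$ it is false (Example 3). For values
open in $E$ it is contained in the next theorem, regular spaces being understood
to be Hausdorff. Recall that $M\subset F$ is of the \emph{Zima type} if every
neighborhood $V$ of $0$ contains $\co(V'\cap(M-M))$ for some open neighborhood
$V'$ of $0$. The use of this condition to construct approximate selections goes
back to Had\v zi\'c \cite{had}.

\begin{theorem}
Let $E$ and $F$ be Hausdorff. Suppose that:
\begin{itemize}
\item[i)] $K$ is lower semicontinuous, with convex values which are open in $E$;
\item[ii)] $T$ is lower semicontinuous and convex valued, and $T(X)$ is of the
Zima type;
\item[iii)] $A_0$ is closed, and $x\notin\co G_0(x,y)$ for all $(x,y)\in A_0$;
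\item[iv)] the restriction of each $f(\cdot,\cdot,u)$ to $A_0$, and the
restriction of $Q(x)=Z\setminus(-C(x))$ to $\mathrm{pr}_XA_0$, are upper
semicontinuous.
\end{itemize}
Then (GVQEP) has a solution.
\end{theorem}

\begin{proof}
By i), the compact set $X$ has interior points, so $E$ is finite dimensional by
Riesz's theorem. As is well known (see \cite[Remark 2.1]{cg}), $K$ then has open
lower sections. Indeed, $u\in K(x)$ is interior to a simplex with vertices in
$K(x)$, and it stays in the simplex when the vertices move slightly. For $x'$
near $x$, the convex set $K(x')$ contains points close to each vertex, and so it
contains $u$.

Now let $u\in G_0(x,y)$. The sets $-\inte C(x)$ and $Q(x)$ are open. Hence, for
$(x',y')\in A_0$ near $(x,y)$, condition iv) gives
$f(x',y',u)\subset-\inte C(x)$ and $C(x)\subset C(x')$. Since also $u\in K(x')$,
we get $u\in G_0(x',y')$.

Consequently, each $p\in X\times Y$ has an open neighborhood $U_p$ and a point
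$u_p$ such that $u_p\in K(x')$ for $(x',y')\in U_p$, and $u_p\in G_0(x',y')$ for
$(x',y')\in U_p\cap A_0$. (If $p\notin A_0$, take $U_p$ disjoint from $A_0$.)
Lemma 1 yields a continuous $h:X\times Y\to X$ with $h(x,y)\in K(x)$ everywhere
and $h(x,y)\in\co G_0(x,y)$ on $A_0$.

Given a neighborhood $V$ of $0$ in $F$, take $V'$ from the Zima condition for
$T(X)$. For $a\in X$, choose $v_a\in T(a)$ and put
$W_a=\{x\in X:T(x)\cap(v_a+V')\neq\emptyset\}$. Let $t_V:X\to Y$ be given by
Lemma 1 for these data. Each $t_V(x)$ is a convex combination
$\sum\lambda_av_a$ with $x\in W_a$. Choosing $w_a\in T(x)\cap(v_a+V')$, we see
that
\begin{equation}\label{zima}
\textstyle\sum\lambda_aw_a\in T(x)\cap(t_V(x)+V).
\end{equation}
Brouwer's theorem gives $x_V\in X$ with $x_V=h(x_V,t_V(x_V))$. Let $(x^*,y^*)$ be
a cluster point of the net $(x_V,t_V(x_V))$ as $V$ shrinks. Then
$y^*\in\overline T(x^*)$ by \eqref{zima}, and $x^*=h(x^*,y^*)\in K(x^*)$. If
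$(x^*,y^*)$ were in $A_0$, we would have $x^*\in\co G_0(x^*,y^*)$, contrary to
iii). So $(x^*,y^*)$ is a solution.
\end{proof}

\section{Examples concerning the assumptions}

In this section $E=F=Z=\mathbb R$, $X=[0,1]$, $Y=T(x)=\{0\}$ and
$C(x)=[0,\infty)$. The correspondence $f$ is single valued, and we omit the
variable $y$.

The first example shows that, with iv\,b) as printed, Theorem 1 does not survive
the removal of the degeneracy. A change of the convexity assumption, as in
Corollary 1, is therefore necessary.

\begin{example}
Let $K(x)=[0,1]$ and $f(x,u)=\frac14-|x-u|$. The graph of $P$ is the closed set
$\{|x-u|\geq\frac14\}$, so iv\,a) holds. Concavity in $u$ gives iv\,b). For each
$x$, some $u\in\{0,1\}$ satisfies $|x-u|\geq\frac12$, and this $u$ belongs to
$G_0(x')$ whenever $|x'-x|<\frac14$. Hence $A=A_0=X$, conditions iv\,c)--e) hold,
and there is no solution. Condition iv\,f) follows from $A_0=X$ and the symmetry
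of $f$. The only assumption of Theorem 1 which fails is
$B(K(X);1/n_0)\subset X$, and it holds for balls relative to $X$.

If we enlarge $X$ to $[-1,2]$ and keep the formulas for $K$ and $f$, there is
still no solution. Now all assumptions hold except the two on lower sections.
\end{example}

The second example shows that the assumptions of Theorem 2 can be met in a
nontrivial way.

\begin{example}
Let $K(x)=[0,1]$ for rational $x$ and $K(x)=[0,\frac12]$ for irrational $x$. Let
$f(x,u)=-1$ if $u<x-\frac14$, and $f(x,u)=1$ otherwise. Then $K$ is neither upper
nor lower semicontinuous, and $A=(\frac14,1]$. The point $0$ lies in every
$K(x)$, and in $G(x)$ for $x\in A$, which gives the required almost lower
semicontinuity. Since $\co G(x)\subset[0,x-\frac14)$ on $A$, Theorem 2 applies.
The solution set is $[0,\frac14]$.
\end{example}

The last example shows that openness in $E$ cannot be replaced by openness in $X$,
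either in Theorem 3 or in \cite[Theorem 3]{pat}.

\begin{example}
Let $K(x)=(0,1]$ for $x\leq\frac12$ and $K(x)=[0,1)$ for $x>\frac12$. These values
are convex, open in $X$ and dense in $X$; by density, $K$ is lower
semicontinuous. Put
\[
f(x,u)=\begin{cases}
\frac14-|x-u|, & u\in\{0,1\},\\[2pt]
\max\{\frac14-|x-u|,\ (x-\frac12)(u-\frac12)\}, & 0<u<1.
\end{cases}
\]
Each $f(\cdot,u)$ is continuous, and $Q$ is constant. Moreover,
\[
1\in G_0(x)\subset(x+\tfrac14,1]\ \text{ for }x\leq\tfrac12,\qquad
0\in G_0(x)\subset[0,x-\tfrac14)\ \text{ for }x>\tfrac12.
\]
Thus $A_0=X$, so there is no solution, although $x\notin\overline{\co G_0}(x)$
for all $x$. The remaining assumptions of \cite[Theorem 3]{pat} also hold. All
subsets of $\mathbb R$ are of the Zima type, and $\overline K$, $\overline T$ and
$\overline{G_0}$ have nonempty lower sections, the last because
$G_0(0)=(\frac12,1]$ and $G_0(1)=[0,\frac12)$.
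\end{example}

\section{Concluding remarks}

Theorem 1 of \cite{pat} is true as stated, but for a degenerate reason, and its
proof needs no selection or fixed-point theorem. The existence principle behind
it holds on all nonempty compact convex subsets of normed spaces once the
convexity assumption is corrected. It then requires no condition on lower
sections, on the frontier of $A$, or on the position of $K(X)$ inside $X$. The
companion theorem holds for constraint sets open in the ambient space and fails
for relatively open ones. The applications of the KKM principle in
\cite[Section 4]{pat} are independent of these results and have not been
considered here.

\end{document}
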